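# A Short Proof of the Validity of the Rankscore Test for Support Vector Regression under ℓ₁ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Bai, Ho, Pouliot, and Shea that the rankscore statistic for ℓ₁-regularized support vector regression is asymptotically normal under the null. The proof evaluates one monotonicity inequality at one lattice point, which linearizes the primal and dual solutions simultaneously. It needs no preliminary consistency or rate, no uniform convergence theorem, and no count of support vectors. The penalty may be any $o(n^{1/2})$ sequence. We also make explicit two regularity conditions on which the original argument relies, and show that neither can simply be omitted.

## 1 Introduction

This paper gives a short proof of the limit theorem behind rankscore inference for support vector regression with an ℓ₁ penalty (ℓ₁-SVR). The result is Theorem 3.1 of Bai, Ho, Pouliot, and Shea (2019), henceforth BHPS. It states that a linear function of the dual solution is asymptotically normal and that, under homoskedasticity, it can be studentized without estimating a density. The test is modeled on the regression rankscore tests of Gutenbrunner and Jurečková (1992) and Gutenbrunner et al. (1993).

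BHPS prove the theorem through seven auxiliary lemmas. They show that the restricted estimator is consistent, obtain its rate and linear representation, and substitute that representation into an expansion of the score. Along the way they use Vapnik–Chervonenkis theory, an identification theorem of Steinwart and Christmann (2008), and arguments from Bai, Pouliot, and Shaikh (2019).

Convexity offers a shorter route to results of this kind. Pollard (1991), Niemiro (1992), and Hjort and Pollard (1993) develop it for estimators, and Brunel (2025) treats constrained estimators. Closest to our problem, Bai, Rao, and Wu (1992) and Bai, Rao, and Zhao (1993) apply it to tests of linear hypotheses, including score tests. Brown (1985) and Ritov (1987) give related linearization results for monotone estimating functions. The basic step of this approach is to upgrade a pointwise approximation to a locally uniform one.

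We show that the pointwise approximation can be used as it stands. We borrow three devices. Testing a monotonicity inequality at a perturbed point is the method of Minty (1962). Centering the perturbation at the anticipated linear approximation follows Pollard (1991) and Hjort and Pollard (1993). Rounding a random point to a lattice, so that pointwise convergence applies to it, is Le Cam's discretization (see van der Vaart, 1998, Section 5.7).

**Contribution** We observe that, in suitable coordinates, the errors in the linear approximations to the estimator and to the dual score are orthogonal. Their product therefore drops out of the monotonicity inequality, and a single lattice point bounds both. We have not found this argument in the literature. Beyond linear programming duality, the proof uses only dominated convergence, elementary inequalities, and the classical limit theorems for i.i.d. sums.

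**Outline** Section 2 states the assumptions and relates them to those of BHPS. Section 3 presents the inequality and the theorem. Section 4 shows why the density must be controlled near $\pm\epsilon$, and Section 5 closes. The theorem is proved in the appendix.

## 2 Setup and Notation

We observe i.i.d. vectors $W_i=(Y_i,X_i,Z_i)\in\mathbb R\times\mathbb R^{d_x}\times\mathbb R^{d_z}$, $1\le i\le n$, with distribution $P$. The arrays $\mathbf W_n,\mathbf Y_n,\mathbf X_n,\mathbf Z_n$ hold the observations in rows. We write $(a,b)$ for the column vector stacking $a$ on $b$ and $\|\cdot\|$ for the Euclidean norm. Put $R_i=(X_i,Z_i)$ and $d=d_x+d_z$. The model is

$$Y_i=X_i'\beta+Z_i'\gamma+U_i, \tag{1}$$

where $U_i$ has conditional median zero. Let $F_i$ and $f_i$ be the distribution function and density of $U_i$ given $R_i$. Fix $\epsilon\ge0$. In the notation of BHPS, $f_i(-\epsilon)=f_Y(X_i'\beta+Z_i'\gamma-\epsilon\mid X_i,Z_i)$, and likewise for $F_i$.

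**Assumption 2.1.** The following hold, almost surely where applicable.

(a) $E\|R_i\|^2<\infty$, and $H=2E[R_iR_i'f_i(-\epsilon)]$ is finite and positive definite.

(b) The density $f_i$ exists, and $F_i'(-\epsilon)=f_i(-\epsilon)$.

(c) $F_i(-u)=1-F_i(u)$ for all $u$.

(d) $f_i(-\epsilon)>0$.

(e) There are constants $c,L>0$ such that $f_i(u)\le f_i(-\epsilon)+L$ whenever $|u+\epsilon|\le c$.

**Remark 2.1.** These conditions follow from Assumption 2.1 of BHPS once two points are made explicit.

First, their part (a) mentions only $H$, but their proof invokes it for unweighted second moments; see their (20) and Lemma A.5. Under homoskedasticity the two requirements coincide. In general a further moment condition is needed for the theorem to make sense. If $X_i=1$, $Z_i$ is standard Cauchy, and $U_i\mid Z_i\sim N(0,(1+Z_i^2)^2)$, then their printed conditions hold but the variance in (7) below is infinite.

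Second, their part (e) asks that $|f_i(u)-f_i(0)|\le L_0|u|$ on a window $|u|\le c_0$, whereas their proof differentiates $F_i$ around $\pm\epsilon$; see their (23). If $c_0>\epsilon$, their condition implies ours with $c=c_0-\epsilon$ and $L=2L_0c_0$. It also implies ours if it is recentered at $-\epsilon$. If a window with $c_0\le\epsilon$ is allowed, the theorem is false, as Section 4 shows. ■

Homoskedasticity is needed only for studentization.

**Assumption 2.2.** (a) $f_i(-\epsilon)$ is a constant. (b) $F_i(-\epsilon)$ is a constant, denoted by $p_\epsilon$.

BHPS require the penalty $\lambda_n\ge0$ to tend to zero. A weaker condition suffices.

**Assumption 2.3.** $n^{-1/2}\lambda_n\to0$.

The SVR loss is

$$\rho(u)=\max\{0,|u|-\epsilon\}=\max_{|a|\le1}\,(au-\epsilon|a|). \tag{2}$$

The last maximum is attained at $a=\psi(u)$, where $\psi(u)=I\{u>\epsilon\}-I\{u<-\epsilon\}$.

## 3 Inference

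To test $H_0:\gamma=\gamma_0$, let $\hat\beta_n$ solve the restricted problem

$$\min_{b\in\mathbb R^{d_x}}\ \sum_{1\le i\le n}\rho(Y_i-Z_i'\gamma_0-X_i'b)+\lambda_n\|b\|_1, \tag{3}$$

and let $(\hat a^+,\hat a^-)$ solve its linear programming dual,

$$\begin{aligned}\max_{a^+,a^-}\quad&(\mathbf Y_n-\mathbf Z_n\gamma_0)'a^++\epsilon\mathbf 1_n'a^-\\ \text{subject to}\quad&\|\mathbf X_n'a^+\|_\infty\le\lambda_n,\qquad a^-\le a^+\le-a^-,\qquad a^-\in[-1,0]^n.\end{aligned} \tag{4}$$

These are programs (6) and (7) of BHPS. By linear programming duality, both have solutions and their optimal values agree. Any measurable choice of solutions is allowed. Write $\hat U_i=Y_i-Z_i'\gamma_0-X_i'\hat\beta_n$.

Optimality enters the proof only through the following inequality.

**Lemma 3.1.** *For all $i$ and all $u\in\mathbb R$, $(\hat U_i-u)(\hat a_i^+-\psi(u))\ge0$.*

PROOF OF LEMMA 3.1. The constraints in (4) give $|\hat a_i^+|\le-\hat a_i^-\le1$ and $\hat\beta_n'\mathbf X_n'\hat a^+\le\lambda_n\|\hat\beta_n\|_1$. Equality of the optimal values therefore implies

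$$\sum_{1\le i\le n}\rho(\hat U_i)\le\sum_{1\le i\le n}(\hat a_i^+\hat U_i-\epsilon|\hat a_i^+|).$$

Hence each $\hat a_i^+$ attains the maximum in (2) at $\hat U_i$. Since $\psi(u)$ attains it at $u$,

$$(\hat a_i^+-\psi(u))\,\hat U_i\ \ge\ \epsilon|\hat a_i^+|-\epsilon|\psi(u)|\ \ge\ (\hat a_i^+-\psi(u))\,u.\qquad■$$

The rankscore statistic is

$$T_n(\mathbf W_n,\gamma_0)=\big(n^{-1}\mathbf Z_n'\mathbf M_n\mathbf Z_n\,\hat p_n\big)^{-1/2}\,n^{-1/2}\mathbf Z_n'\hat a^+, \tag{5}$$

where $\mathbf M_n=\mathbf I_n-\mathbf X_n(\mathbf X_n'\mathbf X_n)^{-1}\mathbf X_n'$ and $\hat p_n=n^{-1}\sum_iI\{|\hat U_i|\ge\epsilon\}$. It may be defined arbitrarily when an inverse does not exist. For $d_z=1$ and $\alpha\in(0,1)$, the test is $\phi_n(\mathbf W_n,\gamma_0)=I\{|T_n(\mathbf W_n,\gamma_0)|>z_{1-\alpha/2}\}$, with $z_{1-\alpha/2}$ the standard normal quantile.

Partition $H$ conformably with $(X_i,Z_i)$ and set

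$$\Pi=H_{zx}H_{xx}^{-1},\qquad\tilde Z_i=Z_i-\Pi X_i. \tag{6}$$

**Theorem 3.1** (BHPS). *Let Assumptions 2.1 and 2.3 hold, and let $\gamma=\gamma_0$. Then*

$$n^{-1/2}\mathbf Z_n'\hat a^+\xrightarrow{d}N\big(0,\,2E[\tilde Z_i\tilde Z_i'F_i(-\epsilon)]\big). \tag{7}$$

*If Assumption 2.2 also holds, then $T_n(\mathbf W_n,\gamma_0)\xrightarrow{d}N(0,\mathbf I_{d_z})$, and so $E[\phi_n(\mathbf W_n,\gamma_0)]\to\alpha$ when $d_z=1$.*

**Corollary 3.1.** *Let Assumptions 2.1–2.3 hold with $d_z=1$, and let $C_n=\{\gamma_0:\phi_n(\mathbf W_n,\gamma_0)=0\}$. Then $P\{\gamma\in C_n\}\to1-\alpha$.*

The idea of the proof is as follows. The null hypothesis fixes the $Z$-block of the coefficient vector, and the dual constraint fixes the $X$-block of the score up to a negligible term. The two remaining unknowns thus lie in complementary blocks. When Lemma 3.1 is summed over $i$, their inner product vanishes. What is left is linear in the unknowns and can be tested in any direction.

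**Remark 3.1.** A proof by the convexity method would begin as ours does, with duality and a mean and variance calculation at a fixed local parameter (Lemma A.1). It would then need three more steps: a theorem making the convergence locally uniform, an argument locating the minimizer, and a passage from convergence of functions to convergence of their subgradients. The first two are Lemmas 1 and 2 of Hjort and Pollard (1993). Our Lemma A.2 replaces all three, using the Cauchy–Schwarz inequality and a union bound. ■

## 4 Counterexample

This section shows that smoothness of the density near the median cannot replace Assumption 2.1(e). It is not needed for the proof of Theorem 3.1.

Let $\epsilon>0$, $X_i=1$, and $Z_i\sim\mathrm{Unif}(0,1)$. Let $\xi_i$ have a smooth density supported on $[1,2]$. With probability $1/2$, let $U_i$ be standard normal, and with probability $1/4$ for each sign, let $U_i=\pm(\epsilon+Z_i\xi_i)$. All these draws are independent. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

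Each $f_i$ is smooth and symmetric, and equals $\varphi/2$ on $[-\epsilon,\epsilon]$. Thus Assumptions 2.1(a)–(d) and 2.2 hold, as does condition (e) of BHPS with $c_0=\epsilon$. For $|v|\le\epsilon$,

$$E[\psi(U_i-v)\mid Z_i]=\tfrac12\big(\Phi(-\epsilon-v)-\Phi(-\epsilon+v)\big)-\tfrac14\operatorname{sgn}(v)\,P\{Z_i\xi_i<|v|\mid Z_i\}.$$

Take $v=n^{-1/2}(s_1+s_2Z_i)$ for fixed $s\in\mathbb R^2$. The event $Z_i\xi_i<|v|$ forces $Z_i\le n^{-1/2}\|s\|_1$, so its probability is $n^{-1/2}|s_1|E[1/\xi_i]+O(n^{-1})$. With $\kappa=E[1/\xi_i]/4$, we obtain

$$n^{1/2}E[R_i\psi(U_i-n^{-1/2}R_i's)]\to-H^*s,\qquad H^*=\varphi(\epsilon)E[R_iR_i']+\operatorname{diag}(\kappa,0).$$

The appendix uses Assumption 2.1(e) only to compute this limit. Lemmas A.1 and A.2 therefore hold here with $H^*$ in place of $H$. So does the representation (8), with $\Pi$ replaced by

$$\Pi^*=\frac{\varphi(\epsilon)}{2(\varphi(\epsilon)+\kappa)}<\frac12.$$

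As in Appendix A.1, $\hat p_n\xrightarrow{P}2p_\epsilon$, while $n^{-1}\mathbf Z_n'\mathbf M_n\mathbf Z_n\xrightarrow{P}1/12$. Under the null, it follows that

$$T_n(\mathbf W_n,\gamma_0)\xrightarrow{d}N\big(0,\,1+12(\tfrac12-\Pi^*)^2\big).$$

Hence (7) fails and the test overrejects.

## 5 Conclusion

The validity of the ℓ₁-SVR rankscore test follows from a pointwise expansion of the score and one use of monotonicity. The argument applies to every primal and dual solution and to any penalty of order $o(n^{1/2})$. The linear representation of the restricted estimator comes out of the same step.

## Appendix A Proofs

Throughout, $\gamma=\gamma_0$ and Assumptions 2.1 and 2.3 hold. The matrices $J=H_{xx}$ and $K=H_{zz}-\Pi H_{xz}$ are positive definite because $H$ is. Define

$$V_i=(J^{-1/2}X_i,\ K^{-1/2}\tilde Z_i),$$

so that $2E[V_iV_i'f_i(-\epsilon)]=\mathbf I_d$ by (6). For $t\in\mathbb R^d$, let

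$$S_n(t)=n^{-1/2}\sum_{1\le i\le n}V_i\,\psi(U_i-n^{-1/2}V_i't),\qquad r_n(t)=S_n(t)-S_n(0)+t.$$

Suppressing $n$ and using blocks of sizes $d_x$ and $d_z$, write

$$(S_x,S_z)=S_n(0),\qquad A=(A_x,A_z)=n^{-1/2}\sum_{1\le i\le n}V_i\hat a_i^+,\qquad\hat b=n^{1/2}J^{1/2}(\hat\beta_n-\beta).$$

The first constraint in (4) and Assumption 2.3 give $A_x\to0$. By symmetry, $E[\psi(U_i)\mid R_i]=0$ and $E[\psi(U_i)^2\mid R_i]=2F_i(-\epsilon)$. In particular, $S_n(0)=O_P(1)$.

### A.1 Proof of Theorem 3.1

Lemma A.2 gives $A_z=S_z+o_P(1)$. Hence

$$n^{-1/2}\mathbf Z_n'\hat a^+=K^{1/2}A_z+\Pi J^{1/2}A_x=n^{-1/2}\sum_{1\le i\le n}\tilde Z_i\psi(U_i)+o_P(1), \tag{8}$$

and the central limit theorem yields (7).

Now add Assumption 2.2. The variance in (7) becomes $2p_\epsilon E[\tilde Z_i\tilde Z_i']$. It is positive definite, since $K$ is and since $F_i'(-\epsilon)>0$ forces $p_\epsilon>0$. The constant density cancels from $\Pi$, leaving $\Pi=E[Z_iX_i']E[X_iX_i']^{-1}$. The law of large numbers then gives $n^{-1}\mathbf Z_n'\mathbf M_n\mathbf Z_n\xrightarrow{P}E[\tilde Z_i\tilde Z_i']$.

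Lemma A.2 also gives $\hat b=O_P(1)$, so $\|\hat\beta_n-\beta\|\le n^{-1/4}$ with probability tending to one. On that event,

$$\Big|\hat p_n-\frac1n\sum_{1\le i\le n}I\{|U_i|\ge\epsilon\}\Big|\le\frac1n\sum_{1\le i\le n}I\big\{\big||U_i|-\epsilon\big|\le n^{-1/4}\|X_i\|\big\}.$$

The mean of the right side tends to $P\{|U_i|=\epsilon\}=0$. Thus $\hat p_n\xrightarrow{P}2p_\epsilon$, and Slutsky's lemma completes the proof. ■

### A.2 Proof of Corollary 3.1

Since $P\{\gamma\in C_n\}=1-E[\phi_n(\mathbf W_n,\gamma)]$, this is the last assertion of Theorem 3.1. ■

### A.3 Auxiliary Lemmas

**Lemma A.1.** *For each fixed $t\in\mathbb R^d$, $r_n(t)\xrightarrow{P}0$.*

PROOF OF LEMMA A.1. By Assumption 2.1(b)–(c),

$$m_i(v):=E[\psi(U_i-v)\mid R_i]=F_i(-\epsilon-v)-F_i(-\epsilon+v),$$

so $m_i(0)=0$ and $m_i'(0)=-2f_i(-\epsilon)$. Using Assumption 2.1(e) for $|v|\le c$ and $|m_i|\le1$ for $|v|>c$, we have

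$$|m_i(v)|\le\big(2f_i(-\epsilon)+2L+c^{-1}\big)|v|.$$

Assumption 2.1(a) and dominated convergence now give

$$E[S_n(t)]=E\big[V_i\,n^{1/2}m_i(n^{-1/2}V_i't)\big]\to-2E[V_iV_i'f_i(-\epsilon)]\,t=-t.$$

Thus $E[r_n(t)]\to0$. By independence,

$$E\|r_n(t)-E[r_n(t)]\|^2\le E\big[\|V_i\|^2\big(\psi(U_i-n^{-1/2}V_i't)-\psi(U_i)\big)^2\big].$$

This tends to zero by dominated convergence, since $\psi$ is bounded and almost surely continuous at $U_i$. ■

**Lemma A.2.** *Let $D=(D_x,D_z)=(\hat b-S_x,\ S_z-A_z)$. Then $D\xrightarrow{P}0$.*

PROOF OF LEMMA A.2. We have $\hat U_i=U_i-n^{-1/2}V_i'(\hat b,0)$. Apply Lemma 3.1 with $u=U_i-n^{-1/2}V_i't$ and sum over $i$. For every sample, this gives

$$\big(t-(\hat b,0)\big)'\big(A-S_n(t)\big)\ge0\quad\text{for all }t\in\mathbb R^d. \tag{9}$$

Write $t=(S_x,0)+h$ and $\eta=(A_x,0)-r_n(t)$. The two factors in (9) are then $h-(D_x,0)$ and $h-(0,D_z)+\eta$. Since $(D_x,0)$ and $(0,D_z)$ are orthogonal, expanding the product yields

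$$h'D\le\|h\|^2+\|\eta\|\big(\|h\|+\|D\|\big). \tag{10}$$

Fix $\delta>0$. Choose the unique $h$ such that $t\in\delta\mathbb Z^d$, with $h_j\in[\delta,2\delta)$ when the $j$th coordinate of $D$ is nonnegative and $h_j\in(-2\delta,-\delta]$ otherwise. Then

$$h'D\ge\delta\|D\|,\qquad\|h\|\le2\sqrt d\,\delta. \tag{11}$$

The random point $t$ lies on a fixed lattice, so for all $k,\zeta>0$,

$$P\{\|r_n(t)\|>\zeta\}\le P\{\|t\|>k\}+\sum_{s\in\delta\mathbb Z^d,\ \|s\|\le k}P\{\|r_n(s)\|>\zeta\}.$$

The sum has finitely many terms and tends to zero by Lemma A.1. Moreover, $\|t\|\le\|S_x\|+2\sqrt d\,\delta=O_P(1)$. Letting $n\to\infty$ and then $k\to\infty$ shows that $r_n(t)\xrightarrow{P}0$, and hence $\eta\xrightarrow{P}0$.

With probability tending to one, therefore, $\|\eta\|\le\delta/2$. On that event, (10) and (11) give

$$\delta\|D\|\le4d\delta^2+\sqrt d\,\delta^2+\tfrac12\delta\|D\|,$$

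so $\|D\|\le10d\delta$. Since $\delta$ was arbitrary, $D\xrightarrow{P}0$. ■
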